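# Detecting Independent Stubborn Agents Under Unknown Monotone Dynamics: The Optimal Number of Topics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model-based guarantees for finding the stubborn agents of an unknown network rely on linear opinion updates. We show that the update rules need not be linear, deterministic, or known. We assume that they are monotone, that initial opinions and private noises are independent, and that one bounded, noisy, monotone reading per agent is available on each of several independent topics. Voter, gossip, majority and median dynamics are covered, at equilibrium or at finite time.**

**Suppose that $k$ of the $n$ agents are stubborn, with $3\le k\le n/2$, and that each regular agent receives at least a small constant total influence from stubborn agents other than its main one. We prove that $\Theta(k\log n)$ topics are sufficient and, in the worst case, necessary for exact detection. A semidefinite program succeeds with $O(\min\{k^2,n\}\log n)$ topics. For $n\ge k^2$ polynomial in $k$, the exponent two is optimal among efficient statistical query algorithms. If some agents violate the influence condition, the number of errors is at most proportional to their number.**

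***Index Terms*—Opinion dynamics; Detection; Monotone systems; Sample complexity.**

## I. Introduction

Agents who never revise their opinions can sustain disagreement and fluctuations in an entire society [2], [3]. They are a standard model for leaders and bots. Many procedures for locating them start from the interaction graph [4], which an outside observer often lacks.

Raineri, Ravazzi, Como and Fagnani [1] showed that the graph can be dispensed with. In the French–DeGroot model, equilibria on different topics form a low-rank matrix whose columns are generated by those of the stubborn agents. They prove exact detection when the stubborn columns are linearly independent, each regular agent gives weight at least $\delta$ to two stubborn agents, and the noise is small relative to $\delta$. They suggest treating nonlinear effects as additional noise. The same geometry underlies separable matrix factorization [7], and other model-based inference methods also assume linear averaging [5], [6].

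An observer who does not know the network is unlikely to know the update rule, and common rules are far from the low-rank regime. In the voter model, the deviation from the linear equilibrium can be as large as the opinions themselves. Moreover, if influence is shared evenly among $k$ stubborn agents, then $\delta=1/k$ and the noise allowed in [1] vanishes as $k$ grows. We therefore ask how many topics are needed when both the network and the rule are unknown, and individual influences may be small.

Our contribution is three-fold. Throughout, the dynamics and observations are monotone and the initial opinions are independent.

1. If every regular agent has two influences of size at least $\delta$, the optimal number of topics is $\Theta(\delta^{-4}\log n)$. The upper bound does not depend on $k$.
2. If only the *total* influence beyond the largest one is bounded below by a constant, the optimal number is $\Theta(k\log n)$. This is our main result. It allows all individual influences to be of order $1/k$, where the first bound would be $k^4\log n$.
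3. In the second setting, $O(\min\{k^2,n\}\log n)$ topics suffice in polynomial time. For $n\ge k^2$, a statistical query lower bound matches the exponent of $k$.

The closest qualitative result comes from causal inference: the sources of a faithful acyclic model are simplicial vertices of its marginal dependence graph [8], [9]. That characterization takes exact independence relations as input. Here, $k\log n$ topics generally cannot tell whether a given covariance is $0$ or $1/k$, so the dependence graph is unavailable. The gap between $k$ and $k^2$ is familiar from sparse principal component analysis [17], and our hard instance is a binary relative of its negative-spike version [18], [19].

The proofs start from Harris' inequality [10], [11]. Our random conditioning argument is a form of the noise-operator method for correlation inequalities [12]. General concentration results for bounded vectors [14] would cost an extra factor $\log^2k$ in the main bound. We avoid it by combining Maurey's sampling argument, as used in [15], with a convex ordering of associated sums [16].

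## II. Stubborn nodes detection in monotone networks

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product and $\|X\|_p$ for the $L^p$ norm of a random variable. For a matrix $A$, $\|A\|_{\max}$ is its largest absolute entry, and $A^\circ$ is $A$ with its diagonal set to zero. For a vector $z$, let $z(B)=\sum_{i\in B}z_i$. Sums over $u\ne v$ run over ordered pairs. The letter $c$ denotes a sufficiently large absolute constant.

### A. Opinion dynamics model

Let $\mathcal V=\mathcal S\cup\mathcal R$ be a partition of $n\ge2$ agents into $k\ge1$ stubborn agents and $n-k$ regular ones. On a given topic, real opinions evolve as

$$x_i(t+1)=\begin{cases}f_{i,t}(x(0),\dots,x(t);\omega_{i,t}),&i\in\mathcal R,\\ x_i(t),&i\in\mathcal S.\end{cases}\tag{1}$$

At some fixed time $t_{\rm obs}$ we read

$$y_i=h_i(x_i(t_{\rm obs});\omega_i)\in[-1,1].\tag{2}$$

The network is implicit in the measurable maps $f_{i,t}$. It may be directed, cyclic and time-varying.

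**Assumption 1 (Monotone system).** The variables $x_i(0)$, $\omega_{i,t}$ and $\omega_i$ are mutually independent. For each value of the noise, $f_{i,t}$ and $h_i$ are nondecreasing in every opinion. The vector $y$ is given by (1)–(2), or is a limit in distribution of such vectors with the same set $\mathcal S$.

All laws and maps may differ between agents, and all are unknown. Allowing limits includes equilibria and continuous time (see Section IV).

### B. Detection from covariances

We observe $m$ independent copies of $y$, one per topic. Let $C$ be the covariance matrix of $y$, and let $\widehat C$ be the sample covariance, normalized by $1/m$. We measure the influence of $s\in\mathcal S$ on $v\in\mathcal R$ by $C_{sv}$. By Hoeffding's inequality, with probability at least $1-1/n$,

$$\|\widehat C-C\|_{\max}\le c\sqrt{(\log n)/m}.\tag{3}$$

Thus entrywise estimation of the influences is immediate once $\mathcal S$ is known.

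Fix $\delta\in(0,1]$. We consider two conditions.

**Assumption 2.** For each $v\in\mathcal R$, at least two stubborn agents $s$ satisfy $C_{sv}\ge\delta$.

**Assumption 3.** Each $v\in\mathcal R$ satisfies

$$\sum_{s\in\mathcal S}C_{sv}-\max_{s\in\mathcal S}C_{sv}\ge\delta.\tag{4}$$

Assumption 2 is the counterpart of the condition in [1]. Since $C$ is entrywise nonnegative (Proposition 1), Assumption 3 is weaker.

Let $K$ be an integer with $k\le K\le n$, and set

$$\gamma=\delta^4/1024,\qquad\lambda=18\gamma.$$

We search for a large set with small internal covariance.

**Problem 1.** Minimize $\sum_{u\ne v\in T}\widehat C_{uv}-\lambda|T|$ over $T\subseteq\mathcal V$ with $|T|\le K$.

The following is a relaxation of Lovász–Schrijver type [13].

**Problem 2.** Minimize $\langle\widehat C^\circ,Z\rangle-\lambda z(\mathcal V)$ over symmetric matrices $Z$, with $z=\operatorname{diag}Z$, subject to

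$$Z\succeq zz^\top,\qquad Z_{uv}\ge0,\qquad\sum_vZ_{uv}\le Kz_u\quad\text{for all }u.$$

A set $T$ corresponds to the feasible matrix $Z=\mathbb 1_T\mathbb 1_T^\top$.

## III. Theoretical analysis

Stubborn agents obey a multiplicative triangle inequality.

**Proposition 1.** Under Assumption 1, $C$ is entrywise nonnegative and $C_{ss'}=0$ for distinct $s,s'\in\mathcal S$. Moreover, $C_{uv}\ge C_{us}C_{sv}$ whenever $s\in\mathcal S$ and $u,v,s$ are distinct.

*Proof:* See Appendix A. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold and let $m\ge c\,\delta^{-4}\log n$. With probability at least $1-1/n$,

$$\mathcal S=\{i:\ \widehat C_{uv}\ge\widehat C_{ui}\widehat C_{iv}-\delta^2/2\ \text{ for all distinct }u,v\ne i\}.$$

*Proof:* For stubborn $i$, the quantity $C_{uv}-C_{ui}C_{iv}$ is always nonnegative. For regular $i$, it is at most $-\delta^2$ at the pair given by Assumption 2. By (3), its estimation error is at most $3\|\widehat C-C\|_{\max}<\delta^2/2$. ∎

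The main result covers diffuse influence and tolerates exceptional agents.

**Theorem 2.** Let Assumption 1 hold, and let $\nu$ be the number of regular agents that violate (4). There is a constant $c(\delta)$, polynomial in $1/\delta$, such that each of the following holds with probability at least $1-1/n$.

(i) If $m\ge c(\delta)K\log n$, every solution $T$ of Problem 1 satisfies $|T\triangle\mathcal S|\le24\nu$.

(ii) If $m\ge c\,\delta^{-8}\min\{K^2,n\}\log n$, every feasible point of Problem 2 whose value is within $\gamma/4$ of the minimum satisfies $\|z-\mathbb 1_{\mathcal S}\|_1\le24\nu+1/4$.

In particular, under Assumption 3, $\mathcal S$ is the unique solution in (i), and $\mathcal S=\{i:z_i>1/2\}$ is found in polynomial time in (ii).

*Proof:* See Appendices B–D. ∎

The lower bounds for diffuse influence already hold for simple, known rules. In a *voting system*, the stubborn opinions are independent uniform signs, and $\mu$ is their average over a set $\mathcal S_0\subseteq\mathcal S$. Given these opinions, the $y_i$ are independent signs, with mean $x_i/2$ for $i\in\mathcal S$ and mean $\mu/2$ for $i\in\mathcal R$. We call the system *symmetric* if $\mathcal S_0=\mathcal S$.

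This law arises at equilibrium in both the French–DeGroot and the voter model, when all regular agents listen uniformly to $\mathcal S_0$ and each agent votes $+1$ with probability $1/2+x_i/4$. We have $C_{sv}=1/(4|\mathcal S_0|)$ for $s\in\mathcal S_0$ and $v\in\mathcal R$. Hence Assumption 3 holds with $\delta=1/8$ whenever $|\mathcal S_0|\ge2$.

**Theorem 3.** Suppose an estimator returns $\mathcal S$ with probability at least $1/2$ on every system in one of the following classes.

(i) For systems satisfying Assumptions 1 and 2, with $n\ge64$ and $\delta\le1/4$, it needs $m\ge\log\lfloor n/4\rfloor/(128\delta^4)$.

(ii) For voting systems with $k$ stubborn agents, $3\le k\le n-15$ and $|\mathcal S_0|\ge k-1$, it needs $m\ge k\log(n-k+1)$.

(iii) For symmetric voting systems with $k$ stubborn agents, it needs $m\ge\frac k2\log\frac nk-1$.

*Proof:* See Appendix E. ∎

Theorems 2(i) and 3(ii) give the exact order.

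**Corollary 1.** Fix $\delta\le1/8$, and let $n\ge30$ and $3\le k\le n/2$. The least number of topics allowing exact detection with probability $1/2$, over all systems with $k$ stubborn agents that satisfy Assumptions 1 and 3, is $\Theta(k\log n)$.

When $k$ is proportional to $n$, Problem 2 attains this order in polynomial time. For small $k$ there is an obstruction. A *statistical query algorithm with sample parameter $M$* [20] adaptively submits functions $\psi(y)\in[0,1]$. For each it receives an arbitrary number within

$$\max\{1/M,\sqrt{p(1-p)/M}\}$$

of $p=\mathbb E\psi(y)$. This is the accuracy of an average over $M$ topics.

**Theorem 4.** Let $k\ge2$ and $n\ge k^2$, let $r\ge1$ be an integer, and let $M\le k^2/(6r^2)$. Suppose a statistical query algorithm finds $\mathcal S$ with probability at least $1/2$ in every symmetric voting system with $k$ stubborn agents, for all admissible answers. Then it makes at least $r!/(8k^2)$ queries in the worst case.

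*Proof:* See Appendix F. ∎

Taking $r=\lceil\log k\rceil$ shows that a number of queries superpolynomial in $k$ is needed when $M=o(k^2/\log^2k)$. Conversely, Appendix D shows that Problem 2 needs only $\|\widehat C-C\|_{\max}\le\gamma/(3K)$. For $K=k$, this takes $O(n^2)$ queries with $M=O(\delta^{-8}k^2)$.

## IV. Examples

Assumption 1 covers French–DeGroot and Friedkin–Johnsen averaging, weighted medians, majority and threshold rules, and logit responses with nonnegative couplings. Different agents may follow different rules. Readings may be clipped noisy opinions, quantized opinions or random votes.

It also covers agents who apply such rules at the rings of independent Poisson clocks. Indeed, this is the limit, as $\varepsilon\to0$, of systems in which each agent independently revises with probability proportional to $\varepsilon$ at each step. In particular, it includes the gossip model of [2] and the voter model of [3], together with their stationary laws.

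### A. Averaging, gossip and voter dynamics

If every regular agent has a path to $\mathcal S$, these models satisfy $\mathbb E[x_v\mid x_{\mathcal S}]=\sum_s\Gamma_{sv}x_s$ at equilibrium, where $\Gamma$ is the column-stochastic influence matrix [1], [2]. Suppose that $\mathbb E[y_i\mid x]=\theta x_i$ and $\operatorname{Var}x_s\ge\sigma^2$ for all $s\in\mathcal S$. Then $C_{sv}=\theta^2\operatorname{Var}(x_s)\Gamma_{sv}$, so (4) holds with

$$\delta=\theta^2\sigma^2(1-\|\Gamma\|_{\max}).$$

The only further requirement on the topology is therefore that no regular agent be almost entirely controlled by one stubborn agent.

### B. Nonlinear binary dynamics

Let the stubborn opinions be uniform signs, observed exactly, and put $\pi_v=\mathbb E[y_v\mid x_{\mathcal S}]$. Let $\partial_s\pi_v\in[0,1]$ be half the increment of $\pi_v$ as $x_s$ goes from $-1$ to $1$. Then $C_{sv}=\mathbb E\partial_s\pi_v$. For any $s_0$, the Poincaré inequality on the cube gives

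$$\mathbb E\operatorname{Var}(\pi_v\mid x_{s_0})\le\sum_{s\ne s_0}\mathbb E(\partial_s\pi_v)^2\le\sum_{s\ne s_0}C_{sv}.$$

Thus (4) holds whenever $\pi_v$ has mean square distance at least $\delta$ from every function of a single stubborn opinion.

## V. Concluding remarks

For independent stubborn opinions, monotonicity can replace knowledge of both the network and the update rule. Under Assumption 3, the worst case over all monotone systems needs the same order of topics as the linear model observed through noisy votes.

Neither structural hypothesis can simply be dropped. If stubborn opinions may be arbitrarily dependent, every law of $y$ is explained by declaring all agents stubborn. If negative influence is allowed, two independent standard Gaussians $(a,a')$ and the pair $(a+a',a-a')/\sqrt2$ can exchange roles. The theorem of [1] allows deterministic opinions and small adversarial noise, so it is not a special case of ours.

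We have not optimized the dependence on $\delta$ in Theorem 2; the proof gives $c(\delta)=O(\delta^{-128})$. Theorem 4 concerns statistical query algorithms, and we do not prove hardness for all polynomial-time algorithms.

## Appendix

In the proofs, $O(\cdot)$ hides absolute constants only. We write $w=y-\mathbb Ey$, so that $|w_i|\le2$ and $C_{ii}\le1$.

### A. Conditional association and proof of Proposition 1

A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. We use three known facts.

- Nondecreasing functions of independent real variables are associated [10], [11].
- Association is preserved by limits in distribution [11].
- If bounded variables $X_i$ are associated, and $X_i'$ are independent with the same marginals, then $\mathbb E\phi(\sum X_i)\ge\mathbb E\phi(\sum X_i')$ for every convex $\phi$ [16].

Fix $\theta\in(0,1]$. Given $y$, draw independent signs $b_s$, $s\in\mathcal S$, with means $\theta y_s$.

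**Lemma 1.** The pairs $(y_s,b_s)$, $s\in\mathcal S$, are independent. For every $J\subseteq\mathcal S$, the vector $(y_i)_{i\notin J}$ is associated conditionally on $b_J$.

*Proof:* First let $y$ be given by (1)–(2). Independence is clear. The conditional law of each update is stochastically nondecreasing in the history. We may therefore generate the update by applying its quantile function to a fresh uniform variable $U_{i,t}$. This map is nondecreasing in both the history and $U_{i,t}$. Generate the readings in the same way from uniform variables $U_i$.

Each $y_i$ is now a nondecreasing function of $x(0)$, the update variables and $U_i$. The sign $b_s$ depends only on $x_s(0)$, $U_s$ and its own randomization. Conditioning on $b_J$ thus leaves the initial opinions, the update variables and $(U_i)_{i\notin J}$ mutually independent. The first fact gives association.

If $y$ converges in distribution, so do $(y,b)$ and the conditional laws given any value of $b_J$ with positive limiting probability. Both conclusions pass to the limit. ∎

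Taking $J=\emptyset$ shows that $C$ is nonnegative. Now take $\theta=1$ and $J=\{s\}$, so that $\operatorname{Cov}(y_u,b_s)=C_{us}$. By the law of total covariance,

$$C_{uv}\ge\operatorname{Cov}\big(\mathbb E[y_u\mid b_s],\mathbb E[y_v\mid b_s]\big)=\frac{C_{us}C_{sv}}{\operatorname{Var}b_s}\ge C_{us}C_{sv}.$$

If $\operatorname{Var}b_s=0$, then $C_{us}=0$ and the inequality is trivial. This proves Proposition 1. ∎

### B. A margin for the true set

From now on take $\theta=1/2$, so that $\sigma_s^2=\operatorname{Var}b_s\in[3/4,1]$. The variables $\chi_s=(b_s-\mathbb Eb_s)/\sigma_s$ are independent and bounded by $2$. Their products $\chi_I$, $I\subseteq\mathcal S$, are orthonormal. For $v\in\mathcal R$ put $\beta_v(I)=\mathbb E[w_v\chi_I]$. Then $\beta_v(\emptyset)=0$ and

$$\mathbb E[w_v\mid b_J]=\sum_{I\subseteq J}\beta_v(I)\chi_I,\qquad\sum_I\beta_v(I)^2\le1,\qquad\beta_v(\{s\})\ge\frac{C_{sv}}2.\tag{5}$$

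Define $g_v=(C_{sv})_{s\in\mathcal S}$ for $v\in\mathcal R$. For $s\in\mathcal S$, let $g_s$ be the $s$-th unit vector. Set $\rho=\delta^2/16$ and

$$\Lambda(Z)=\frac\rho4\sum_{u\ne v}Z_{uv}\langle g_u,g_v\rangle-\rho^2z(\mathcal R).$$

Write $z^*=\mathbb 1_{\mathcal S}$, $Z^*=z^*z^{*\top}$, $d=z-z^*$ and $j=\|d\|_1$. Feasibility in Problem 2 implies $z_i\ge z_i^2$, so $z\in[0,1]^n$.

**Lemma 2.** Every feasible $Z$ satisfies

$$\langle C^\circ,Z\rangle\ge\Lambda(Z),\qquad\Lambda(Z)-\lambda(z(\mathcal V)-k)\ge2\gamma(j-12\nu).$$

*Proof:* For distinct $u,v\in\mathcal R$, Lemma 1 and (5) give $C_{uv}\ge\sum_{I\subseteq J}\beta_u(I)\beta_v(I)$. Average over a random set $J$ containing each stubborn agent independently with probability $\rho$. This yields

$$C_{uv}\ge\frac\rho4\langle g_u,g_v\rangle+\rho^2H_{uv},\qquad H_{uv}=\sum_{|I|\ge2}\rho^{|I|-2}\beta_u(I)\beta_v(I).$$

Extend $H$ by zero outside $\mathcal R\times\mathcal R$. The inequality then holds for all $u\ne v$, because $C_{uv}=\langle g_u,g_v\rangle\ge0$ if either agent is stubborn. Since $H\succeq0$, $Z\succeq0$ and $H_{vv}\le1$, we have $\langle H^\circ,Z\rangle\ge-z(\mathcal R)$. The first claim follows from $Z_{uv}\ge0$.

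For the second, let $v$ satisfy (4), and let $a\ge\delta$ be the left-hand side of (4). Lower the largest entry of $g_v$ to $a$ if it exceeds $a$, and normalize the result to a probability vector $q_v$. Then $g_v\ge\delta q_v$ entrywise. All entries of $q_v$ are at most $1/2$, so $\|q_v\|_2^2\le1/2$. Put $q_v=0$ for the $\nu$ exceptional agents and $q_s=g_s$ for $s\in\mathcal S$.

Let $p$ and $p_0$ be the $z$-masses of the nonexceptional and exceptional regular agents, and let $p_-=k-z(\mathcal S)$. Then $j=p+p_0+p_-$. The entries of $\bar q=\sum_vz_vq_v$ sum to $k-p_-+p$. Using $Z\succeq zz^\top$ and $\bar q_s^2\ge2\bar q_s-1$, we get

$$\sum_{u\ne v}Z_{uv}\langle q_u,q_v\rangle\ge\|\bar q\|_2^2-(k-p_-)-\frac p2\ge\frac32p-p_-.$$

Since $\rho\delta^2/4=16\gamma$ and $\rho^2=4\gamma$, it follows that $\Lambda(Z)\ge\gamma(20p-16p_--4p_0)$. Subtracting $18\gamma(p+p_0-p_-)$ leaves $2\gamma(j-12p_0)$, and $p_0\le\nu$. ∎

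To prove Theorem 2, it now suffices to show that, with the stated probability,

$$\langle\widehat C^\circ,Z-Z^*\rangle\ge\min\{\Lambda(Z),j\}-\gamma j\tag{6}$$

for all $Z$ feasible in the problem concerned. Indeed, $z(\mathcal V)-k\le j$ and $1-\lambda\ge2\gamma$. So (6) and Lemma 2 show that the objective at $Z$ exceeds its value at the feasible point $Z^*$ by at least $\gamma(j-24\nu)$.

Let $\eta=\gamma/c_0$, where the absolute constant $c_0$ is large enough that the $O(\eta j)$ terms below total at most $\gamma j$. Write $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ for averages and frequencies over topics, and put $\bar w=\widehat{\mathbb E}w$. Then $\widehat C=\widehat{\mathbb E}ww^\top-\bar w\bar w^\top$. If $m\ge c\eta^{-2}K\log n$, then with probability at least $1-1/(3n)$,

$$\|\bar w\|_\infty^2\le\frac\eta K,\qquad\max_v|\widehat C_{vv}-C_{vv}|\le\eta,\qquad\|(\widehat C^\circ-C^\circ)z^*\|_\infty\le\eta.\tag{7}$$

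The first two bounds follow from Hoeffding's inequality. For the third, independence of the stubborn readings shows that $w_v\sum_{s\in\mathcal S\setminus\{v\}}w_s$ has sub-Gaussian norm $O(\sqrt K)$. Its empirical mean therefore has error $O(\sqrt{K(\log n)/m})$, uniformly in $v$. The centering contributes at most $K\|\bar w\|_\infty^2=O(K(\log n)/m)$.

### C. Proof of Theorem 2(i)

Let $T\ne\mathcal S$ have size at most $K$, and let $Z=\mathbb 1_T\mathbb 1_T^\top$. Put $A=\mathcal S\setminus T$ and $B=T\setminus\mathcal S$, so that $j=|A|+|B|\le2K$. Define

$$F=\sum_{v\in B}w_v,\qquad G=\sum_{s\in A}w_s,\qquad D=F-G,\qquad Q=\sum_{v\in B}\sum_{s\in T\cap\mathcal S}C_{sv}.$$

The variable $G$ is centered, has sub-Gaussian norm $O(\sqrt j)$, and satisfies $\mathbb EG^2=\sum_{s\in A}C_{ss}$. Also,

$$Z-Z^*=dd^\top+dz^{*\top}+z^*d^\top,\qquad d^\top C^\circ z^*=\mathbb E[FG]+Q.$$

Hence (7) gives

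$$\langle\widehat C^\circ,Z-Z^*\rangle\ge\widehat{\mathbb E}D^2+2\mathbb E[FG]+2Q-\mathbb EG^2-\sum_{v\in B}C_{vv}-5\eta j.\tag{8}$$

The difficulty is that $F$ may have heavy tails. Call $T$ *heavy* if

$$\mathbb P(|D|>\kappa\sqrt j)>\kappa^{-3/2}$$

for some power of two $\kappa\ge2^{11}$, and *light* otherwise. This classification does not depend on the data.

**Step 1: heavy sets.** Since $|D|\le2j$, such a $\kappa$ is at most $2\sqrt j$. Set

$$N=\lceil256j\kappa^{-2}\log\kappa\rceil=O(j\kappa^{-2}\log\kappa).$$

Sample $v_1,\dots,v_N$ independently and uniformly from $A\cup B$, and put $D'=\frac jN\sum_id_{v_i}w_{v_i}$. For each fixed $w$, Hoeffding's inequality shows that $|D'-D|>\kappa\sqrt j/4$ with probability at most

$$2\exp(-N\kappa^2/(128j))\le2\kappa^{-2}.\tag{9}$$

For given $j$ and $\kappa$, there are at most $(2n)^N$ events $E=\{|D'|>3\kappa\sqrt j/4\}$ as $T$ and the sampled indices vary. Chernoff's bound gives $\widehat{\mathbb P}(E)\ge\mathbb P(E)/2-x/m$ with probability at least $1-e^{-x}$. Take $x=cN\log n$ and apply a union bound over the events and over $j,\kappa$. Since $m\ge c(\delta)K\log n$, with probability at least $1-1/(3n)$ all these events satisfy

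$$\widehat{\mathbb P}(E)\ge\tfrac12\mathbb P(E)-\kappa^{-2}\log\kappa.$$

Average this inequality over the sampled indices, and use (9) under both $\mathbb P$ and $\widehat{\mathbb P}$. For every heavy $T$,

$$\widehat{\mathbb P}(|D|>\kappa\sqrt j/2)\ge\tfrac12\kappa^{-3/2}-(3+\log\kappa)\kappa^{-2}\ge8\kappa^{-2}.$$

Therefore $\widehat{\mathbb E}D^2\ge2j$. Since $\mathbb E[FG]$ and $Q$ are nonnegative, the right-hand side of (8) is at least $j-5\eta j$. This proves (6) for heavy sets.

**Step 2: truncation for light sets.** Summing the dyadic tail bounds gives $\|D\|_{4/3}=O(\sqrt j)$, and hence

$$\|F\|_{4/3}=O(\sqrt j).\tag{10}$$

Let $L=\eta^{-3}$, and let $[x]$ be the projection of $x$ onto the interval $[-L\sqrt j,L\sqrt j]$. Consider the convex function

$$\phi(x)=x^2-(x-[x])^2=\max_{|a|\le L\sqrt j}(2ax-a^2),$$

which satisfies $0\le\phi(x)\le2L\sqrt j\,|x|$. The identity

$$D^2=\phi(F)-2[F]G+(F-[F]-G)^2$$

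shows that $D^2\ge\Psi$, where

$$\Psi=\phi(F)\mathbb 1_{\{|F|\le L^4\sqrt j\}}-2[F]G+G^2\mathbb 1_{\{|F|\le L\sqrt j\}}.$$

The variable $\Psi$ has sub-exponential norm $O(L^5j)$. Apply Bernstein's inequality and a union bound over at most $(n+1)^K$ sets. If $m\ge cL^{10}\eta^{-2}K\log n$, then with probability at least $1-1/(3n)$, every light set satisfies $\widehat{\mathbb E}\Psi\ge\mathbb E\Psi-\eta j$. This requirement on $m$ determines $c(\delta)$.

By (10) and the Markov and Cauchy–Schwarz inequalities,

$$\mathbb E\big(\phi(F)\mathbb 1_{\{|F|>L^4\sqrt j\}}\big)=O(L^{-1/3}j),\qquad\mathbb E\big(G^2\mathbb 1_{\{|F|>L\sqrt j\}}\big)=O(L^{-2/3}j).$$

Moreover, $F-[F]$ and $G$ are nondecreasing in $y$, so association gives $\mathbb E([F]G)\le\mathbb E[FG]$. Substituting these bounds in (8), we obtain

$$\langle\widehat C^\circ,Z-Z^*\rangle\ge\mathbb E\phi(F)-\sum_{v\in B}C_{vv}+2Q-O(\eta j).\tag{11}$$

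**Step 3: the margin survives truncation.** Put $\alpha_s=\mathbb E[F\chi_s]=\sum_{v\in B}\beta_v(\{s\})$. By Hölder's inequality and (10),

$$\|\alpha\|_2^2=\mathbb E\Big(F\sum_s\alpha_s\chi_s\Big)\le\|F\|_{4/3}\Big\|\sum_s\alpha_s\chi_s\Big\|_4=O(\sqrt j\,\|\alpha\|_2).$$

Thus $\|\alpha\|_2=O(\sqrt j)$.

Fix $J\subseteq\mathcal S$. Given $b_J$, replace $(w_v)_{v\in B}$ by independent variables with the same conditional marginals, and call their sum $F'$. Lemma 1 and the convex ordering give

$$\mathbb E\phi(F)\ge\mathbb E\phi(F'),\qquad\|F'\|_{4/3}\le\|F\|_{4/3}.$$

Define

$$\Xi=F'-\mathbb E[F\mid b_J],\qquad\tau=\Xi+\sum_{s\in J}\alpha_s\chi_s.$$

Given $b_J$, the variable $\Xi$ is a sum of at most $j$ independent, centered, bounded terms. Consequently $\|\tau\|_8=O(\sqrt j)$ and

$$\mathbb E[F'\tau]=\mathbb E\tau^2=\mathbb E\Xi^2+\sum_{s\in J}\alpha_s^2.$$

Furthermore,

$$\|\tau-[\tau]\|_4^4\le\frac{\mathbb E\tau^8}{(L\sqrt j)^4}=O(j^2/L^4).$$

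Choose $a=[\tau]$ in the definition of $\phi(F')$. Hölder's inequality and $|[\tau]|\le|\tau|$ give

$$\mathbb E\phi(F)\ge2\mathbb E[F'\tau]-\mathbb E\tau^2-O(j/L)=\mathbb E\Xi^2+\sum_{s\in J}\alpha_s^2-O(j/L).$$

By (5), $\mathbb E\Xi^2=\sum_{v\in B}\big(C_{vv}-\sum_{I\subseteq J}\beta_v(I)^2\big)$. Averaging over a random $J$ of density $\rho$, as in Lemma 2, yields

$$\begin{aligned}\mathbb E\phi(F)-\sum_{v\in B}C_{vv}&\ge\rho\|\alpha\|_2^2-\rho\sum_{v\in B}\sum_s\beta_v(\{s\})^2-\rho^2|B|-O(\eta j)\\&\ge\frac\rho4\sum_{u\ne v\in B}\langle g_u,g_v\rangle-\rho^2|B|-O(\eta j)\\&=\Lambda(Z)-\frac\rho2Q-O(\eta j).\end{aligned}$$

Together with (11), this proves (6) for light sets. The three failure probabilities sum to at most $1/n$. ∎

### D. Proof of Theorem 2(ii)

For feasible $Z$, put $W=Z-zz^\top+dd^\top\succeq0$. Then $W_{ii}=|d_i|$, so $\operatorname{tr}W=j$, and

$$Z-Z^*=W+dz^{*\top}+z^*d^\top.\tag{12}$$

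*Case $K^2\le n$.* By (3), we may assume $\|\widehat C-C\|_{\max}\le\gamma/(3K)$. The entries of $Z$ with an index in $\mathcal R$ sum to at most $2Kz(\mathcal R)$. For $s,s'\in\mathcal S$, positive semidefiniteness of $Z$ and $W$ gives

$$0\le1-Z_{ss'}=W_{ss}+W_{s's'}-W_{ss'}\le\tfrac32(W_{ss}+W_{s's'}).$$

Hence $\sum_{u,v}|Z_{uv}-Z^*_{uv}|\le3Kj$. Since $\langle C^\circ,Z^*\rangle=0$, we get $\langle\widehat C^\circ,Z-Z^*\rangle\ge\langle C^\circ,Z\rangle-\gamma j$. Lemma 2 gives (6).

*Case $K^2>n$.* Now $m\ge c\eta^{-2}n\log n$, so (7) holds with $n$ in place of $K$. In particular, $\|\bar w\|_2^2\le\eta$.

We use the following consequence of [22, Theorem 5.44]. If a random vector in $\mathbb R^n$ has squared norm at most $4n$ and second-moment matrix at most $I$, then $c\eta^{-2}n\log n$ samples estimate that matrix within $\eta$ in spectral norm, with probability at least $1-1/(3n)$. Applied to $(C+I)^{-1/2}w$, this gives $\widehat C-C\succeq-\eta(C+2I)$.

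Next,

$$\langle C,W\rangle\le\langle C^\circ,W\rangle+j=\langle C^\circ,Z\rangle-2z^\top C^\circ z^*+j\le\langle C^\circ,Z\rangle+j.$$

Combining these bounds with (7) and (12),

$$\langle\widehat C^\circ,Z-Z^*\rangle\ge(1-\eta)\langle C^\circ,Z\rangle-6\eta j\ge\min\{\langle C^\circ,Z\rangle,j\}-7\eta j.$$

Lemma 2 again gives (6). ∎

### E. Proof of Theorem 3

For a set $S$ of size $k$, let $P_S$ be the law of $(\mu,y)$ in the symmetric voting system with stubborn set $S$. Under the reference law $P_0$, the variable $\mu$ has the same marginal, and all $n$ votes are conditionally independent with mean $\mu/2$. Put $\mathcal L_S=dP_S/dP_0$.

**Lemma 3.** For all sets $S,T$ of size $k$,

$$0\le\mathbb E_0[(\mathcal L_S-1)(\mathcal L_T-1)]\le\tfrac32\big(|S\cap T|/k\big)^2.$$

*Proof:* Condition on $\mu$. Products of the variables $(y_i-\mu/2)/\sqrt{1-\mu^2/4}$ form an orthonormal basis under $P_0$. The coefficient of $\mathcal L_S$ at a set $I$ vanishes unless $I\subseteq S$. For $I\subseteq S$ of size $a$, exchangeability shows that it equals $e_a/\binom ka$, where $e_a$ is the $a$-th elementary symmetric polynomial of

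$$\zeta_s=\frac{x_s-\mu}{\sqrt{4-\mu^2}},\qquad s\in S.$$

The value of $e_a$ depends only on $\mu$. We have $e_1=\sum\zeta_s=0$ and $\sum\zeta_s^2\le k/4$.

We bound $e_a$ by a generating-function argument; see [21] for sharper estimates of this kind. For complex $t$,

$$\Big|\prod_s(1+t\zeta_s)\Big|^2=\prod_s\big(1+2\zeta_s\operatorname{Re}t+\zeta_s^2|t|^2\big)\le\exp(k|t|^2/4).$$

Cauchy's estimate on the circle $|t|^2=4a/k$ gives $e_a^2\le(ek/(4a))^a\le(e/4)^a\binom ka$. With $l=|S\cap T|$, the conditional inner product is therefore

$$\sum_{a=2}^l\binom la\binom ka^{-2}e_a^2\le\sum_{a\ge2}\Big(\frac{el}{4k}\Big)^a\le\frac32\Big(\frac lk\Big)^2.$$

Averaging over $\mu$ completes the proof. ∎

We use Fano's inequality in the following form. If $N$ equally likely hypotheses each have Kullback–Leibler divergence at most $\Delta$ from a common reference law, then $m$ samples identify the hypothesis with probability at most $(m\Delta+\log2)/\log N$. For $N\ge16$, success probability $1/2$ thus requires $m\ge(\log N)/(4\Delta)$.

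(i) Form $N=\lfloor n/4\rfloor$ independent blocks of four signs $(a,a',b,b')$. Make any remaining agents stubborn and isolated. In a normal block, $a,a'$ are stubborn and uniform, and $b,b'$ are conditionally independent with mean $\delta(a+a')$. In a reversed block, the two pairs exchange roles. Both types satisfy Assumptions 1 and 2.

Relative to the uniform law, both block densities are at least $(1-2\delta)^2\ge1/4$. Their difference is $2\delta^2(bb'-aa')$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is thus at most $32\delta^4$. Apply Fano's inequality to the hypotheses with exactly one reversed block, taking all blocks normal as the reference.

(ii) Fix $\mathcal S_0$ of size $k-1$. The hypothesis is the position of the last stubborn agent among the other $N=n-k+1$ agents. As the reference, let all $N$ of them be regular. Even if $x_{\mathcal S_0}$ is revealed, the divergence is

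$$\mathbb E\big[-\tfrac12\log(1-\mu^2/4)\big]\le\frac{\mathbb E\mu^2}6=\frac1{6(k-1)}.$$

Therefore $m\ge\frac32(k-1)\log N\ge k\log N$.

(iii) By Lemma 3, the divergence of $P_S$ from $P_0$ is at most $\log(5/2)<1$. There are $\binom nk\ge(n/k)^k$ hypotheses. ∎

### F. Proof of Theorem 4

We follow the average-correlation method of [20]. Fix a query $\psi$, and let $p_S$ and $p_0$ be its means under $P_S$ and $P_0$. Call $S$ *exposed* if $p_0$ is not an admissible answer under $P_S$. For such a set,

$$\operatorname{Var}_0\psi\le p_0(1-p_0)\le p_S(1-p_S)+|p_S-p_0|<2M(p_S-p_0)^2.$$

Let $\mathcal J$ be the family of exposed sets with a given sign of $p_S-p_0$. Suppose it contains a fraction $\pi>0$ of all $k$-sets. Since $p_S-p_0=\mathbb E_0[(\psi-p_0)(\mathcal L_S-1)]$, the Cauchy–Schwarz inequality gives

$$\frac1{2M}\le\mathbb E_0\Big(\frac1{|\mathcal J|}\sum_{S\in\mathcal J}(\mathcal L_S-1)\Big)^2.$$

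For fixed $S$, the fraction of $k$-sets $T$ with $|S\cap T|\ge r$ is at most $\binom kr(k/n)^r\le1/r!$. Lemma 3 therefore yields

$$\frac{3r^2}{k^2}\le\frac1{2M}\le\frac{3r^2}{2k^2}+\frac3{2\,r!\,\pi}.$$

Hence $\pi\le k^2/r!$, and each query exposes at most a fraction $2k^2/r!$ of the sets.

Choose $S$ uniformly, and answer $p_0$ whenever this is admissible. Fix the random seed of an algorithm making at most $q$ queries. When it always receives the answers $p_0$, its queries and output do not depend on $S$. The actual run coincides with this one unless one of these queries exposes $S$. Its success probability is thus at most $2qk^2/r!+1/\binom nk$. Since $\binom nk\ge4$, success probability $1/2$ requires $q\ge r!/(8k^2)$. ∎
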